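# An Exact Accuracy Barrier for an Accelerated Extragradient Method on Smooth Unconstrained Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wairojjana, Rehman, Argyros and Pakkaranang proposed an inertial extragradient method whose second step is shortened by a factor $\mu\in(0,1)$ and whose non-monotone stepsize is computed from bifunction values. They stated that it converges weakly for solvable pseudomonotone equilibrium problems of Lipschitz type. We determine the accuracy that it actually guarantees on the smooth unconstrained problems of this class. If the stepsizes stay positive, the residual has upper limit at most $1/\sqrt{\mu(1-\mu)}$. For every choice of the control parameters, this bound is attained by a monotone linear problem in the plane, on which the cluster points of the iterates fill a circle. The stated theorem is therefore false. Allowing constraints and nonsmoothness, we prove that an infinite run with positive stepsizes and no inertia can converge to a solution only if its scaled residual has upper limit at least $1$. This constant is also optimal. As an application, with small stepsizes and no inertia, the method converges to a non-fixed point for every strict pseudocontraction that has a fixed point, from every feasible non-fixed starting point.

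**Keywords:** equilibrium problem; extragradient method; non-monotone stepsize; lower bound; limit cycle; strict pseudocontraction

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$. Given $f:\mathcal E\times\mathcal E\to\mathbb R$, the equilibrium problem [1,2] is to

$$\text{find } q\in\mathcal K \text{ such that } f(q,y)\ge0\quad\text{for all } y\in\mathcal K. \tag{1}$$

Variational inequalities, fixed point problems and Nash games can all be written in this form.

Korpelevich's extragradient method [3] was extended to (1) in [4,5] as

$$v_n=\arg\min_{y\in\mathcal K}\{\lambda f(u_n,y)+\tfrac12\|u_n-y\|^2\},\qquad u_{n+1}=\arg\min_{y\in\mathcal K}\{\lambda f(v_n,y)+\tfrac12\|u_n-y\|^2\}.$$

Here $0<\lambda<\min\{\frac1{2c_1},\frac1{2c_2}\}$, where $c_1,c_2$ are the Lipschitz-type constants of $f$ [6]. Vinh and Muu [7] added an inertial term. Stepsizes based on local estimates of the Lipschitz constants are used in [8] and, in non-monotone form for variational inequalities, in [9,10].

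Wairojjana et al. [11], building on Dadashi, Iyiola and Shehu [12], use a rule of a different kind. From an inertial point $\rho_n$ they compute $v_n$ with stepsize $\lambda_n$ and $z_n$ with stepsize $\mu\lambda_n$, and then set

$$\lambda_{n+1}=\min\Big\{\sigma,\ \frac{\mu f(v_n,z_n)}{f(\rho_n,z_n)-f(\rho_n,v_n)-c_1\|\rho_n-v_n\|^2-c_2\|z_n-v_n\|^2+1}\Big\}. \tag{2}$$

Theorem 1 of [11] asserts weak convergence to a solution, and the experiments there report far fewer iterations than for the method of [7].

In this article we find out how much can be guaranteed for this method. We allow the constant $1$ in (2) to be replaced by any positive nonincreasing sequence $\{\delta_n\}$, and put

$$\Gamma_n=\sqrt{\frac{\delta_n}{\mu(1-\mu)}},\qquad \Gamma=\lim_{n\to\infty}\Gamma_n .$$

For the published rule, $\Gamma\ge2$. The results concern *regular* runs, defined in Section 3. For the published rule, these are just the infinite runs with positive stepsizes.

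- On smooth unconstrained problems, the upper limit of the residual is at most $\Gamma$ (Theorem 1). Without smoothness there is no such bound in general (Example 2).
- For all control parameters, there is a planar monotone linear problem on which, from every sufficiently distant starting point, the residual exceeds $\Gamma_n$ at every iteration $n$. If $\Gamma>0$, the iterates wind forever onto a circle (Theorem 2).
- On every problem, a run without inertia can converge to a solution only if $\limsup\|\rho_n-v_n\|/(\lambda_n\sqrt{\delta_n})\ge1$ (Theorem 3). The constant $1$ is optimal (Example 1).

The planar rotation is a standard test problem. It has recently been used to prove sharp parameter ranges for constant-step methods [13,14], where the iteration is linear. Extragradient methods are also known to fail under noise [15] and to cycle for nonmonotone operators [16], and both of these papers study a shortened second step. Here the problem is monotone, the data are exact, and the cycle is created by the stepsize rule. We know of no earlier lower bound or counterexample for (2).

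Section 2 collects the assumptions and tools. Section 3 states the method and proves the three theorems. Section 4 treats variational inequalities and fixed point problems. Section 5 gives the sharpness examples and revisits two test problems of [11].

## 2. Preliminaries

We write $S$ for the solution set of (1) and $d(x,S)$ for the distance from $x$ to $S$. The bifunction $f$ is *pseudomonotone* on $\mathcal K$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in\mathcal K$. It satisfies the *Lipschitz-type condition* with constants $c_1,c_2>0$ if

$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2 .$$

**Lemma 1** ([17]). *Let $h:\mathcal K\to\mathbb R$ be convex and lower semicontinuous, and let $x\in\mathcal E$. A point $p\in\mathcal K$ minimizes $h+\frac12\|x-\cdot\|^2$ on $\mathcal K$ if and only if $h(y)-h(p)\ge\langle x-p,y-p\rangle$ for all $y\in\mathcal K$.*

**Lemma 2** ([18]). *Let $S\ne\emptyset$. If $\lim\|u_n-q\|$ exists for every $q\in S$, and every weak sequential cluster point of $\{u_n\}$ lies in $S$, then $\{u_n\}$ converges weakly to a point of $S$.*

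**Lemma 3** ([19]). *If nonnegative numbers satisfy $a_{n+1}\le a_n+\epsilon_n$ and $\sum\epsilon_n<\infty$, then $\{a_n\}$ converges.*

The conditions of [11] are the following.

- (Ψ1) $f(x,x)=0$ for $x\in\mathcal K$, and $f$ is pseudomonotone on $\mathcal K$.
- (Ψ2) The Lipschitz-type condition holds on $\mathcal E$.
- (Ψ3) $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $\mathcal K$ for each $y\in\mathcal K$.
- (Ψ4) $f(x,\cdot)$ is convex and subdifferentiable on $\mathcal K$.

Since inertial points may leave $\mathcal K$, we require (Ψ4) for all $x\in\mathcal E$. **Throughout, $S\neq\emptyset$ and (Ψ1), (Ψ2), (Ψ4) hold.** Condition (Ψ3) is mentioned where it is needed, and all our examples satisfy it.

A problem is called *smooth and unconstrained* if it also satisfies:

- (Ψ5) $\mathcal K=\mathcal E$, each $f(x,\cdot)$ is differentiable, and the gradient $\nabla_2f$ is uniformly continuous on bounded subsets of $\mathcal E\times\mathcal E$.

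In that case $S$ is the zero set of $G(x)=\nabla_2f(x,x)$, and $\|G(x)\|$ is the *residual* at $x$.

## 3. The Accelerated Method and Its Exact Accuracy

The method of [11] is the case $\delta_n\equiv1$ of the following scheme.

---

**Algorithm 1**

**Initialization:** Choose $u_{-1},u_0\in\mathcal E$ and the control parameters: $0<\mu<\sigma<\min\{1,\frac1{2c_1},\frac1{2c_2}\}$, $\lambda_0>0$, $\theta\in[0,1)$, $\beta\in(0,1]$, a summable sequence $\epsilon_n\ge0$, and a nonincreasing sequence $\delta_n>0$.

**Step 1:** Choose $\theta_n\in[0,\theta]$ with $\theta_n\|u_n-u_{n-1}\|\le\epsilon_n$. Put $\rho_n=u_n+\theta_n(u_n-u_{n-1})$ and

$$v_n=\arg\min_{y\in\mathcal K}\{\lambda_nf(\rho_n,y)+\tfrac12\|\rho_n-y\|^2\}.$$

Stop if $v_n=\rho_n$.

**Step 2:** Choose $\beta_n\in[\beta,1]$, and put

$$z_n=\arg\min_{y\in\mathcal K}\{\mu\lambda_nf(v_n,y)+\tfrac12\|\rho_n-y\|^2\},\qquad u_{n+1}=(1-\beta_n)\rho_n+\beta_nz_n .$$

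**Step 3:** Put $\lambda_{n+1}=\min\{\sigma,\ \mu B_n/(A_n+\delta_n)\}$, where

$$A_n=f(\rho_n,z_n)-f(\rho_n,v_n)-c_1\|\rho_n-v_n\|^2-c_2\|z_n-v_n\|^2,\qquad B_n=f(v_n,z_n).$$

Increase $n$ by one and return to Step 1.

---

We use the notation

$$D_n=\|\rho_n-v_n\|,\qquad m_n=\|\rho_n-z_n\|,\qquad r_n=D_n/\lambda_n,$$

and call $r_n$ the *scaled residual*. By construction,

$$\|u_{n+1}-u_n\|\le\|\rho_n-u_n\|+m_n\le\epsilon_n+m_n. \tag{3}$$

Step 3 may return a negative number (Example 3), and the subproblems then lose their meaning. A run is called **regular** if it never stops, every $\lambda_n$ is defined and positive, and $B_n>0$ for all large $n$. By Lemma 5, the last requirement is automatic when $\Gamma>0$.

**Remark 1.** The proofs are guided by the following picture. On a smooth unconstrained problem with $\lambda_n$ small, both $A_n$ and $B_n$ are close to $(1-\mu)\lambda_nr_n^2$, so $\lambda_{n+1}$ is close to $\lambda_n(r_n/\Gamma_n)^2$. Small stepsizes therefore grow while the residual is above $\Gamma_n$, and shrink once it is below.

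**Lemma 4.** *At an iteration with $\lambda_n>0$:*

(a) $A_n\le B_n$;

(b) $\mu\lambda_nB_n\le m_n(D_n-m_n)\le D_n^2/4$;

(c) $\mu\lambda_nB_n\le m_n\,d(u_{n+1},S)$;

(d) $A_n\ge\mu B_n-c_1D_n^2$, *provided $n\ge1$.*

*If moreover $B_n>0$ and $\lambda_{n+1}>0$, then $m_n\le D_n$ and*

$$\frac{\mu B_n}{B_n+\delta_n}\le\lambda_{n+1}\le\frac{\mu B_n}{A_n+\delta_n}. \tag{4}$$

**Proof.** Part (a) is (Ψ2). By Lemma 1, for all $y\in\mathcal K$,

$$\lambda_n[f(\rho_n,y)-f(\rho_n,v_n)]\ge\langle\rho_n-v_n,y-v_n\rangle, \tag{5}$$

$$\mu\lambda_nB_n\le\mu\lambda_nf(v_n,y)+\langle\rho_n-z_n,z_n-y\rangle. \tag{6}$$

Taking $y=v_n$ in (6) gives

$$\mu\lambda_nB_n\le\langle\rho_n-z_n,z_n-v_n\rangle=\langle\rho_n-z_n,\rho_n-v_n\rangle-m_n^2, \tag{7}$$

which implies (b).

For $q\in S$, pseudomonotonicity gives $f(v_n,q)\le0$. Since $u_{n+1}-z_n=(1-\beta_n)(\rho_n-z_n)$, inequality (6) yields $\mu\lambda_nB_n\le\langle\rho_n-z_n,u_{n+1}-q\rangle$. This proves (c).

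Taking $y=z_n$ in (5) gives

$$\lambda_nA_n\ge\langle\rho_n-v_n,z_n-v_n\rangle-c_1\lambda_nD_n^2-c_2\lambda_n\|z_n-v_n\|^2. \tag{8}$$

By (7), the inner product is at least $\mu\lambda_nB_n+\|z_n-v_n\|^2$. As $c_2\lambda_n<1$ for $n\ge1$, part (d) follows.

Finally, if $B_n>0$, then (b) gives $m_n\le D_n$. If also $\lambda_{n+1}>0$, then $A_n+\delta_n>0$, and (4) follows from (a) and $\mu<\sigma$. □

The first part of the next lemma is the usual Fejér estimate of [5,7], adapted to two stepsizes.

**Lemma 5.** *For every infinite run with positive stepsizes and every $q\in S$, the limit of $\|u_n-q\|$ exists and*

$$\sum_n\big(D_n^2+m_n^2+\lambda_n|f(v_n,q)|\big)<\infty. \tag{9}$$

*If $\Gamma>0$, the run is regular and $\sum\lambda_n\lambda_{n+1}<\infty$.*

**Proof.** Let $n\ge1$. Since $2\langle\rho_n-v_n,z_n-v_n\rangle=D_n^2+\|z_n-v_n\|^2-m_n^2$, Lemma 4(a) and (8) give

$$2\lambda_nB_n\ge(1-2c_1\sigma)D_n^2-m_n^2 .$$

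Combine this with (6) at $y=q$ and the identity

$$\|z_n-q\|^2=\|\rho_n-q\|^2-m_n^2-2\langle\rho_n-z_n,z_n-q\rangle .$$

The result is $\|z_n-q\|^2\le\|\rho_n-q\|^2-\Delta_n$, where

$$\Delta_n=(1-\mu)m_n^2+\mu(1-2c_1\sigma)D_n^2+2\mu\lambda_n|f(v_n,q)| .$$

By convexity of the squared norm,

$$\|u_{n+1}-q\|^2\le(\|u_n-q\|+\epsilon_n)^2-\beta\Delta_n .$$

Lemma 3 gives the existence of the limit, and summation gives (9).

Now let $\delta=\lim\delta_n>0$. By Lemma 4(a,d), $A_n\ge-c_1D_n^2/(1-\mu)$, so $A_n+\delta_n\ge\delta/2$ for large $n$. For such $n$, positivity of $\lambda_{n+1}$ forces $B_n>0$. Then (4) and Lemma 4(b) give $\lambda_n\lambda_{n+1}\le D_n^2/(2\delta)$. □

**Remark 2.** The proof of [11, Theorem 1] uses the bound $\lambda_n>\varrho\mu$ for a fixed $\varrho\in(0,1)$. By Lemma 5, this fails in every infinite run. The justification offered, [11, Corollary 1], says only that *some* number in $(\varrho\mu,\sigma)$ satisfies a certain inequality. It does not apply to the number computed by (2).

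We first prove the guarantee that the method does provide.

**Theorem 1.** *Assume (Ψ5). Every regular run of Algorithm 1 satisfies*

$$\limsup_{n\to\infty}\|G(u_n)\|\le\Gamma .$$

*If in addition $\delta_n\to0$ and (Ψ3) holds, then $\{u_n\}$ converges weakly to a solution.*

**Proof.** Put $p_n=\nabla_2f(\rho_n,v_n)$ and $h_n=\nabla_2f(v_n,z_n)$. Then

$$\rho_n-v_n=\lambda_np_n,\qquad \rho_n-z_n=\mu\lambda_nh_n .$$

By Lemma 5, the points $u_n,\rho_n,v_n,z_n$ stay bounded and their mutual distances tend to zero. By (Ψ5), $\{G(u_n)\}$ is bounded, $p_n-G(u_n)\to0$, and $h_n-G(u_n)\to0$. In particular, $m_n\le M\lambda_n$ for some $M$. Since $z_n-v_n=\lambda_n(p_n-\mu h_n)$,

$$\frac{B_n}{\lambda_n}=\int_0^1\big\langle\nabla_2f(v_n,v_n+s(z_n-v_n)),\,p_n-\mu h_n\big\rangle\,ds=(1-\mu)\|G(u_n)\|^2+o(1). \tag{10}$$

Fix $t>\Gamma$ and let $J=\{n:\|G(u_n)\|>t\}$. It suffices to prove $\limsup\|G(u_n)\|\le t$, so we may assume that $J$ is infinite. Along $J$ we have $\lambda_n=D_n/\|p_n\|\to0$, and hence $B_n\to0$. Choose $\omega>1$ with $\omega\lim\delta_n<\mu(1-\mu)t^2$. By (4) and (10),

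$$\lambda_{n+1}\ge\omega\lambda_n\quad\text{for all large } n\in J. \tag{11}$$

The stepsizes are bounded, so the complement of $J$ is also infinite.

For large $n\in J$, let $k=k(n)$ be the last index before $n$ that is not in $J$. Then $k(n)\to\infty$, and (11) gives $\sum_{k<j<n}\lambda_j\le\lambda_n/(\omega-1)$. By (3),

$$\|u_n-u_k\|\le\sum_{j\ge k}\epsilon_j+m_k+\frac{M\lambda_n}{\omega-1}\longrightarrow0\qquad(n\in J).$$

Uniform continuity now gives $\|G(u_n)\|\le\|G(u_k)\|+o(1)\le t+o(1)$ along $J$, as required.

If $\delta_n\to0$, then $G(u_n)\to0$. By convexity, $f(u_n,y)\ge\langle G(u_n),y-u_n\rangle\to0$ for every $y$. By (Ψ3), all weak sequential cluster points are solutions, and Lemma 2 applies. □

Next we show that no choice of parameters improves Theorem 1. Identify $\mathbb R^2$ with $\mathbb C$, and for $L>0$ let

$$\mathcal K=\mathcal E=\mathbb C,\qquad G(x)=iLx,\qquad f(x,y)=\langle G(x),y-x\rangle,\qquad c_1=c_2=L/2. \tag{12}$$

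This problem is monotone, satisfies (Ψ1)–(Ψ5), and has $S=\{0\}$.

**Theorem 2.** *Fix any control parameters with $0<\mu<\sigma<1$. There is $L_0\in(0,1)$ such that the following holds for problem (12) whenever $0<L\le L_0$ and $\|G(u_0)\|\ge2\Gamma_0$, for every $u_{-1}$ and all permitted choices of $\theta_n$ and $\beta_n$.*

(i) *The run is regular, and $\|G(u_n)\|>\Gamma_n$ and $\|G(\rho_n)\|>\Gamma_n$ for every $n\ge0$.*

(ii) *If $\Gamma>0$, then $\|G(u_n)\|\to\Gamma$, and the set of cluster points of $\{u_n\}$ is the whole circle $|x|=\Gamma/L$.*

**Proof.** Define

$$\Lambda=\max\{1,\lambda_0\},\qquad \alpha=\frac1{2\Lambda},\qquad \vartheta=\frac{2\theta}{1+\theta}<1,\qquad C_0=1+\frac{\epsilon_0}{2\Gamma_0\lambda_0^2},$$

$$C=C_0\sum_{j\ge0}\vartheta^j\Big(1+\frac{2\Lambda j}{\mu}\Big)^2,\qquad L_0=\min\Big\{\frac{(1-\mu)^2}{\Lambda},\ \frac{1-\theta}{48C\Lambda^2}\Big\},$$

with $0^0=1$. Since $L<1$, the parameter $\sigma$ is admissible.

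On this problem, $r_n=\|G(\rho_n)\|=L|\rho_n|$. Put

$$\ell_n=L\lambda_n\le(1-\mu)^2,\qquad R_n=\frac{r_n^2}{\Gamma_n^2},\qquad E_n=\ell_n^2+\max\Big\{0,\ 1-\frac{|\rho_n|}{|u_n|}\Big\}.$$

The number $E_n$ will bound the relative loss of radius in iteration $n$. We prove by induction that

$$\lambda_n>0,\qquad L|u_n|>\Gamma_n,\qquad R_n\ge1+\alpha\lambda_n,\qquad E_n\le CL\lambda_n^2. \tag{13}$$

Note that the last inequality implies

$$E_n\le\frac{(1-\theta)\lambda_n^2}{48\Lambda^2}\le\frac{1-\theta}{48}. \tag{14}$$

For $n=0$ we have $E_0\le L\lambda_0^2+\epsilon_0/|u_0|\le C_0L\lambda_0^2$. Hence $R_0\ge4(47/48)^2>3/2\ge1+\alpha\lambda_0$. Assume now that (13) holds up to index $n$.

*The new stepsize.* Direct substitution gives

$$v_n=(1-i\ell_n)\rho_n,\qquad z_n=(1-\mu\ell_n^2-i\mu\ell_n)\rho_n,$$

$$u_{n+1}=(1-\beta_n\mu\ell_n^2-i\beta_n\mu\ell_n)\rho_n. \tag{15}$$

Thus $|z_n-v_n|\le D_n$ and $\langle G(\rho_n),z_n-v_n\rangle=(1-\mu)\lambda_nr_n^2$, and we obtain

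$$A_n\ge\lambda_nr_n^2(1-\mu-\ell_n),\qquad B_n=\lambda_nr_n^2(1-\mu-\mu\ell_n^2).$$

Write $A_n=a(1-\mu)\lambda_nr_n^2$ and $B_n=b(1-\mu)\lambda_nr_n^2$. By the bound on $\ell_n$ and Lemma 4(a), $\mu\le a\le b\le1$. Also $1-b\le\mu\ell_n\le b\lambda_n$, so $1/b\le1+\lambda_n$. Hence $B_n>0$, $\lambda_{n+1}>0$, and

$$\frac1{\lambda_{n+1}}=\max\Big\{\frac1\sigma,\ \frac a{\mu b}+\frac1{b\lambda_nR_n}\Big\}.$$

Since $R_n\ge1$ and $1\le a/(\mu b)\le1/\mu$, this yields

$$\lambda_{n+1}\le\frac{R_n\lambda_n}{1+\lambda_n},\qquad \frac1{\lambda_{n+1}}\le\frac1{\lambda_n}+\frac2\mu. \tag{16}$$

*The loss of radius.* By (15), $|u_{n+1}|\ge(1-\ell_n^2)|\rho_n|\ge(1-E_n)|u_n|$. Using (14), we get

$$|\rho_{n+1}|\ge(1+\theta_{n+1})|u_{n+1}|-\theta_{n+1}|u_n|\ge\Big(1-\frac{\theta E_n}{1-E_n}\Big)|u_{n+1}|\ge(1-\vartheta E_n)|u_{n+1}|. \tag{17}$$

Thus $E_{n+1}\le\vartheta E_n+\ell_{n+1}^2$. This inequality and (16) also hold at all earlier indices. The second part of (16) gives $\lambda_{n+1-j}\le(1+2\Lambda j/\mu)\lambda_{n+1}$ for $0\le j\le n+1$. Therefore

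$$E_{n+1}\le C_0L\sum_{j=0}^{n+1}\vartheta^j\lambda_{n+1-j}^2\le CL\lambda_{n+1}^2 .$$

*The barrier.* By (15) and (17), both $|u_{n+1}|$ and $|\rho_{n+1}|$ are at least $(1-E_n)^2|\rho_n|$. Since $\Gamma_{n+1}\le\Gamma_n$, both $L^2|u_{n+1}|^2/\Gamma_{n+1}^2$ and $R_{n+1}$ are at least $(1-4E_n)R_n$. By (14),

$$1-\frac{\alpha\lambda_n}{1+\lambda_n}-\frac1{1+\alpha\lambda_n}=\frac{\alpha(1-\alpha)\lambda_n^2}{(1+\lambda_n)(1+\alpha\lambda_n)}\ge\frac{\lambda_n^2}{12\Lambda^2}\ge4E_n .$$

Together with the first part of (16), this gives

$$(1-4E_n)R_n-\alpha\lambda_{n+1}\ge R_n\Big(1-4E_n-\frac{\alpha\lambda_n}{1+\lambda_n}\Big)\ge\frac{R_n}{1+\alpha\lambda_n}\ge1 .$$

This completes the induction and proves (i).

*The limit circle.* Let $\Gamma>0$. Part (i) and Theorem 1 give $|u_n|\to\Gamma/L$. By (9), $\lambda_n\le D_n/\Gamma\to0$. On the other hand, (16) gives $\lambda_n\ge(1/\lambda_0+2n/\mu)^{-1}$, so $\sum\lambda_n=\infty$.

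By (15), the argument of $u_{n+1}/\rho_n$ is $-\psi_n$, where $0<\psi_n\to0$ and $\tan\psi_n\ge\beta\mu L\lambda_n$. Thus $\sum\psi_n=\infty$. The principal arguments of $\rho_n/u_n$ are absolutely summable, because $|\rho_n/u_n-1|\le L\epsilon_n/\Gamma$. The accumulated argument of $u_n$ therefore tends to $-\infty$, with increments tending to zero. Hence every point of the circle is a cluster point. □

**Corollary 1.** *For any fixed control parameters, the maximum of $\limsup\|G(u_n)\|$ over all regular runs on smooth unconstrained problems equals $\Gamma$. For the method of [11], it equals $1/\sqrt{\mu(1-\mu)}$. In particular, Theorem 1 and Corollary 2 of [11] are false for every choice of the control parameters.*

**Proof.** Combine Theorems 1 and 2. □

The obstruction is not confined to special problems. The next theorem allows constraints and needs no smoothness.

**Theorem 3.** *Suppose that a regular run satisfies $P_0:=\limsup r_n^2/\delta_n<1$. Then $\{u_n\}$ converges strongly to a point $u_\infty$. For every $\eta\in(0,1-P_0)$ and all large $n$, we have $d(u_n,S)>0$ and*

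$$d(u_\infty,S)\ge\eta\,d(u_n,S)-\sum_{k\ge n}\|\rho_k-u_k\|. \tag{18}$$

*Consequently, if a regular run has $\theta_n=0$ for all large $n$ and has a weak cluster point in $S$, then $\limsup r_n/\sqrt{\delta_n}\ge1$.*

**Proof.** Choose $P_0<P<P'<1$ with $1-P/P'\ge\eta$, and put $s_n=\sqrt{P\delta_n}$. For large $n$ we have $B_n>0$ and $m_n\le D_n\le s_n\lambda_n$. Lemma 4(d) and $c_1\sigma^2<1/2$ give

$$A_n+\delta_n\ge(1-c_1\lambda_n^2)\delta_n\ge\delta_n/2. \tag{19}$$

By (4) and Lemma 4(b),

$$\lambda_{n+1}\le\frac{\lambda_nr_n^2}{2\delta_n}\le\frac{\lambda_n}2 .$$

Hence $\sum m_n<\infty$, and $\{u_n\}$ converges strongly by (3).

Since $\lambda_n\to0$, inequality (19) improves to $A_n+\delta_n\ge P'\delta_n$ for large $n$. Now apply (4) and Lemma 4(b,c), using $m_n/\lambda_n\le s_n$:

$$\frac{P'}{P}s_n^2\lambda_{n+1}\le\mu B_n\le s_n\min\big\{s_n\lambda_n-m_n,\ d(u_{n+1},S)\big\}.$$

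As $\{s_n\}$ is nonincreasing, the first bound in the minimum gives $m_n\le s_n\lambda_n-s_{n+1}\lambda_{n+1}$. Summing this, and then using the second bound, we obtain

$$\sum_{k\ge n+1}m_k\le s_n\lambda_{n+1}\le\frac P{P'}\,d(u_{n+1},S).$$

In particular $d(u_{n+1},S)>0$, and (3) gives (18) at index $n+1$.

If $\theta_n=0$ for large $n$, then the sum in (18) eventually vanishes, so $u_\infty\notin S$. The last assertion follows by contraposition. □

## 4. Applications of the Main Results

We first consider variational inequalities. Let $G$ be pseudomonotone and $L$-Lipschitz, and take $f(x,y)=\langle G(x),y-x\rangle$ with $c_1=c_2=L/2$. The subproblems become

$$v_n=P_{\mathcal K}(\rho_n-\lambda_nG(\rho_n)),\qquad z_n=P_{\mathcal K}(\rho_n-\mu\lambda_nG(v_n)),$$

where $P_{\mathcal K}$ is the metric projection. In both applications below, regularity follows from the small-step condition

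$$L\max\{\lambda_0,\sigma\}<\frac{1-\mu}{1+\mu}. \tag{20}$$

**Lemma 6.** *Assume (20). Suppose that $\lambda_n>0$, $G(\rho_n)\ne0$, and $\rho_n-tG(\rho_n)\in\mathcal K$ for $0\le t\le\lambda_n$. Then $r_n=\|G(\rho_n)\|$ and*

$$B_n\ge A_n\ge\lambda_nr_n^2\big(1-\mu-(1+\mu)L\lambda_n\big)>0,\qquad 0<\lambda_{n+1}\le\frac{\lambda_nr_n^2}{4\delta_n}.$$

**Proof.** We have $v_n=\rho_n-\lambda_nG(\rho_n)$. Since $P_{\mathcal K}$ is nonexpansive and fixes $\rho_n-\mu\lambda_nG(\rho_n)$,

$$\|z_n-v_n-(1-\mu)\lambda_nG(\rho_n)\|\le\mu L\lambda_n^2r_n .$$

Hence $\|z_n-v_n\|\le D_n$, and so $A_n\ge\langle G(\rho_n),z_n-v_n\rangle-LD_n^2$. This gives the bound on $A_n$. The rest follows from Lemma 4(a,b). □

**Corollary 2.** *Let $\mathcal K=\mathcal E$, let $G$ be pseudomonotone and $L$-Lipschitz with a zero, and assume (20). Every run either stops at a zero of $G$ or is regular. The regular runs have the following properties.*

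(i) *If $\sum\delta_n=\infty$, then $\liminf\|G(\rho_n)\|/\Gamma_n\le1$, with equality for the runs of Theorem 2.*

(ii) *If $\delta_n\to0$ and $\theta=0$, then $\limsup\|G(u_n)\|/\sqrt{\delta_n}\ge1$.*

(iii) *If $\delta_n\equiv1$, $L\lambda_0\le(1-\theta)/4$, $u_{-1}=u_0$ and $0<\|G(u_0)\|\le2/3$, then $\|G(u_n)\|\ge\frac12\|G(u_0)\|$ for all $n$.*

**Proof.** The first assertion follows from Lemma 6 by induction.

(i) Suppose that $r_n^2\ge t\Gamma_n^2$ for some $t>1$ and all large $n$. Put $\nu=L(1+\mu)/(1-\mu)$, so that $\nu\sigma<1$. Lemma 6 gives $\mu B_n\ge t\delta_n\lambda_n(1-\nu\lambda_n)$. By (4),

$$\frac1{\lambda_{n+1}}\le\frac1\mu+\frac1{t\lambda_n(1-\nu\lambda_n)}\le\frac1{t\lambda_n}+\frac1\mu+\frac{\nu}{1-\nu\sigma}.$$

Thus $\{1/\lambda_n\}$ is bounded, and (9) gives $\sum r_n^2<\infty$. This contradicts $\sum\delta_n=\infty$. The runs of Theorem 2 have $r_n>\Gamma_n$, and they satisfy (20) because $L\Lambda\le(1-\mu)^2$. Equality therefore holds for them.

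(ii) Otherwise $G(u_n)\to0$, while Theorem 3 gives $u_n\to u_\infty\notin S$. This contradicts the continuity of $G$.

(iii) Put $g=\|G(u_0)\|=r_0$, and suppose that $r_k\le3g/2\le1$ for $k\le n$. By Lemma 6, $\lambda_{k+1}\le\lambda_k/4$ for these $k$, so $\sum_{k\le n}m_k\le2\lambda_0g$. The lengths $l_k=\|u_{k+1}-u_k\|$ satisfy $l_k\le\theta l_{k-1}+m_k$, with $l_{-1}=0$. Summation gives

$$\sum_{k\le n}l_k+\theta l_n\le\frac{2\lambda_0g}{1-\theta}\le\frac g{2L}.$$

Hence $G(u_{n+1})$ and $G(\rho_{n+1})$ both lie within $g/2$ of $G(u_0)$, and the induction continues. □

We turn to fixed point problems. A map $T:\mathcal K\to\mathcal K$ is a *$\kappa$-strict pseudocontraction*, with $0\le\kappa<1$, if $G=I-T$ satisfies

$$\langle G(x)-G(y),x-y\rangle\ge\tfrac{1-\kappa}2\|G(x)-G(y)\|^2\qquad(x,y\in\mathcal K). \tag{21}$$

Then $G$ is monotone and $L$-Lipschitz for every $L\ge2/(1-\kappa)$, and $S=\operatorname{Fix}(T)$. The value $L=(3-2\kappa)/(1-\kappa)$ used in [11] qualifies when $\kappa\le1/2$. Corollary 3 of [11] asserts convergence to a fixed point. For small steps without inertia, the opposite always happens.

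**Corollary 3.** *Let $T:\mathcal K\to\mathcal K$ be any $\kappa$-strict pseudocontraction with a fixed point, and let $L\ge2/(1-\kappa)$. Take $\delta_n\equiv1$ and $\theta=0$, and assume (20). For every $u_0\in\mathcal K\setminus\operatorname{Fix}(T)$, the run is regular and converges strongly to a point that is not fixed by $T$.*

**Proof.** All iterates lie in $\mathcal K$, so the arguments of Section 3 use only the values of $f$ on $\mathcal K\times\mathcal K$. By (20), $\lambda_n<1$, and hence $u_n-tG(u_n)\in\mathcal K$ for $0\le t\le\lambda_n$.

If $u_n\notin S$ and $\lambda_n>0$, then Lemma 6 gives $B_n>0$ and $\lambda_{n+1}>0$, and Lemma 4(c) gives $u_{n+1}\notin S$. By induction, the run is regular.

For $q\in S$ and $n\ge1$, inequality (21) gives

$$|f(v_n,q)|\ge\tfrac{1-\kappa}2\|G(v_n)\|^2\ge\tfrac{1-\kappa}2(1-L\sigma)^2r_n^2 .$$

Thus $\sum\lambda_nr_n^2<\infty$ by (9), and then $\sum\lambda_n<\infty$ by Lemma 6. Since $r_n=\|G(u_n)\|$ is bounded and $m_n\le\lambda_nr_n$, inequality (3) shows that $\{u_n\}$ converges strongly. If the limit were a fixed point, then $r_n\to0$, contradicting Theorem 3. □

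## 5. Examples and Test Problems

Examples 1 and 2 show the limits of Theorems 3 and 1, respectively. Examples 3 and 4 are test problems from [11]. All numerical values are obtained by direct substitution.

**Example 1** (the constant $1$ in Theorem 3 is optimal). Let $\mathcal K=[0,\infty)\subset\mathbb R$ and $f(x,y)=s(y-x)$, where $\mu^{-1/2}<s<\mu^{-1}$. Take $c_1=c_2=1/2$, $\theta=0$, $\beta_n=\delta_n=1$, $u_0>0$ and $\lambda_0=u_0/s$. Put $\tau_n=\mu s\lambda_n/u_n$, so that $\tau_0=\mu$.

If $0<u_n\le u_0$ and $\tau_n\in[\mu,1)$, then

$$v_n=0,\qquad u_{n+1}=z_n=(1-\tau_n)u_n,\qquad B_n=su_{n+1},\qquad |A_n|\le su_n+u_n^2 .$$

For sufficiently small $u_0$, the cap $\sigma$ is inactive and

$$\tau_{n+1}=\frac{\mu^2s^2}{1+A_n}\in(\mu,1).$$

By induction, the run is regular and converges to the solution $0$. Its scaled residual $r_n=\mu s/\tau_n$ tends to $1/(\mu s)$, which can be made arbitrarily close to $1$.

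**Example 2** (no accuracy guarantee without smoothness). Let $\theta=0$, $\beta_n\equiv\beta<1$ and $\delta_n^{1/n}\to1$. This covers the published rule and all polynomially decaying sequences $\delta_n$. Fix any $H>0$, and take $s>0$ so large that $\mu^2(1-\mu)s^2\ge s+\delta_0$. On $\mathcal K=\mathbb R$, let

$$f(x,y)=\varphi(y)-\varphi(x),\qquad \varphi(x)=\max\{sx,\ \mu sx,\ -\mu sH\}.$$

Then $S=(-\infty,-H]$, and (Ψ2) holds with any positive constants. Choose $c_1=c_2=c\in(0,1/2]$ with $2c(1-\beta\mu)^{2n}<\delta_n$ for all $n$. Let $u_0=1$ and $\tau_n=\mu s\lambda_n/u_n$.

Suppose that $\tau_0,\dots,\tau_n\in[\mu,1]$. Since $\partial\varphi(0)=[\mu s,s]$, induction gives $0<u_n\le(1-\beta\mu)^n$ and

$$v_n=0,\qquad z_n=(1-\tau_n)u_n,\qquad u_{n+1}=(1-\beta\tau_n)u_n>0 .$$

Moreover, $B_n=sz_n$ and $A_n+\delta_n\ge\delta_n-2cu_n^2>0$. Thus $\tau_{n+1}$ depends continuously on $\lambda_0$. If $\tau_n=1$, then $\tau_{n+1}=0$. If $\tau_n=\mu$, then (4) gives

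$$\tau_{n+1}\ge\frac{\mu^2(1-\mu)s^2}{s+\delta_0}\ge1 .$$

Starting from $I_0=[1/s,1/(\mu s)]$, the intermediate value theorem therefore yields nested compact intervals $I_n$ of values of $\lambda_0$ with $\tau_n(I_n)=[\mu,1]$. For $\lambda_0\in\bigcap I_n$, the run is regular and converges to $0$. This point is at distance $H$ from $S$, and every subgradient of $\varphi$ there is at least $\mu s$. Both numbers can be arbitrarily large.

**Example 3** (a negative stepsize). Example 1 of [11] has

$$f(u,v)=\|u\|\sum_{i=2}^5(v_i-u_i),\qquad \mathcal K=\{u\in\mathbb R^5:u_1\ge-1,\ u_i\ge1\ (2\le i\le5)\},$$

where the subscripts denote coordinates. The first row of its Table 1 uses $c_1=c_2=2$, $\mu=5/24$, $\lambda_0=0.45$ and $\rho_0=(2,3,2,5,5)$. These data give

$$v_0\approx(2,\,1,\,1,\,1.317,\,1.317),\qquad z_0\approx(2,\,2.712,\,1.712,\,4.712,\,4.712).$$

Hence $B_0\approx28.35$ and $A_0\approx-41.83$, and rule (2) returns $\lambda_1\approx-0.145$. Positivity of the stepsizes is therefore not automatic.

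**Example 4** (the Nash–Cournot model). Example 2 of [11] has $f(u,v)=\langle Pu+Qv+c,v-u\rangle$ on $[-5,5]^5$, with the matrices $P,Q$ and the vector $c$ given there. Its unique solution is the interior point

$$q\approx(-0.725,\ 0.803,\ 0.720,\ -0.867,\ 0.200),$$

which satisfies $(P+Q)q+c=0$. If $\rho_n\in\mathcal K$, then (5) with $y=\rho_n$ and the convexity of $f(\rho_n,\cdot)$ give $r_n\le\|(P+Q)\rho_n+c\|$. Convergence to $q$ would thus force $r_n\to0$. By Theorem 3, no regular run of the published method with $\theta=0$ converges to $q$. With inertia, (18) shows that convergence requires

$$\sum_{k\ge n}\|\rho_k-u_k\|\ge(1-o(1))\|u_n-q\|.$$

That is, the inertial terms alone must be long enough to cover essentially all of the remaining distance.

The experiments in [11] stop when $D_n=\lambda_nr_n$ is small. By Lemma 5, every regular run eventually passes this test, including those of Theorem 2 that never approach a solution. Small iteration counts under this test therefore do not establish acceleration.
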